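\documentclass[10pt,journal,compsoc]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\theMC}{(MC)$^\text{2}$MKP}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title{A Direct Proof of Optimality for Federated Learning Schedules with Minimal Energy Consumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The energy spent in a round of Federated Learning depends on how the workload is divided among the devices.
Pilla showed that an optimal division can be found in pseudo-polynomial time for arbitrary cost functions, by solving a multiple-choice knapsack problem that first maximizes weight and then minimizes cost.
The proofs of this result known to us solve an auxiliary problem by induction and then transfer its solution back.
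We remove both the auxiliary problem and the transfer.
The relation ``heavier, or equally heavy and no more expensive'' is preserved when one item is added to both packings, so the theorem can serve as its own induction hypothesis.
The proof needs no lemma, produces an optimal packing along with its cost, and keeps the original time and space bounds.
The induction itself is classical, and the simplification lies in needing nothing else.
We also give short proofs for the four scenarios with monotone marginal costs.
\end{abstract}

\section{Introduction}\label{sec:intro}

In Federated Learning~(FL), many devices train one model, each on its own data.
The devices differ in how much energy they need for the same work.
A server can therefore save energy by choosing how many mini-batches each of them processes.

Pilla~\cite{pilla} reduced this decision to the Multiple-Choice Minimum-Cost Maximal Knapsack Packing Problem, or \theMC.
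The main result of that paper (its Theorem~1, implemented by its Algorithm~1) is that \textbf{dynamic programming solves \theMC{} optimally in pseudo-polynomial time}.
As a consequence, $T$ tasks can be scheduled on $n$ devices with arbitrary costs in $O(T^2n)$ operations.

The problem has two criteria, and the original proof treats them separately.
Two lemmas deal with the least cost at each exact weight, and a final step selects the weight.
The algorithm then recovers the chosen items from a second table.

In this paper, \textbf{we treat both criteria with a single comparison}.
Every subproblem is then a smaller instance of \theMC{} itself, and the last entry of the table is the answer.
Our contributions are the following:

\begin{itemize}
\item[$\star$] We prove the main result by one short induction, with no exact-weight subproblems, search over weights, or large constant;
\item[$\star$] We show that the original integer program and recurrence are also covered, so nothing in the statement is lost; and
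\item[$\star$] We recover the complexity bounds for the four special scenarios of~\cite{pilla}, with a few lines of proof each.
\end{itemize}

The original proof is already short, so the gain is modest.
We claim a proof with fewer steps, and no new technique.

Section~\ref{sec:rw} reviews earlier proofs and credits the ideas we use.
Section~\ref{sec:problem} states the scheduling problem.
Section~\ref{sec:general} proves the main theorem, Section~\ref{sec:opts} covers the special scenarios, and Section~\ref{sec:conclusion} compares the proofs.

\section{Related Work}\label{sec:rw}

The books by Kellerer, Pferschy, and Pisinger~\cite{kpp} and by Ibaraki and Katoh~\cite{ik} cover knapsack and resource allocation problems in depth.
We discuss only the work that bears on our proof.

\subsection{Known Routes to the Theorem}

The first route goes through \textbf{exact weights}.
One computes the least cost for every total weight, then looks for the largest weight with a finite cost.
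This is the route taken in~\cite{pilla}.
Its recurrence is due to Bellman~\cite{bellman}, as is the resulting $O(T^2n)$ algorithm for separable costs (see also Gribanov, Shumilov, and Malyshev~\cite{gsm}).
The recurrence can be restated using shortest paths or $(\min,+)$ products, but the final search remains.

The second route goes through \textbf{a large constant}.
One gives an item of weight $w$ and cost $c$ the profit $Bw-c$, checks that weight takes priority when $B$ is large, and proves the dynamic program for the Multiple-Choice Knapsack Problem~(MCKP)~\cite{dw,kpp}.
Vaughn~\cite[Corollary~17]{vaughn} similarly makes weight the primary objective in a reduction to MCKP.

Pawlewicz~\cite{paw}, Zhou~\cite{zhou}, and Vaughn~\cite{vaughn} have recently obtained faster MCKP algorithms for small weights.
These concern a different parameter and need considerably longer analyses.

\subsection{Origins of Our Ingredients}

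Our recurrence is the textbook one for MCKP, with a lexicographic comparison in place of the comparison of profits.
It has long been known that dynamic programming needs only an order that is preserved under extension; see Karp and Held~\cite{kh} and Mitten~\cite{mitten}.
Storing solutions with their values to avoid backtracking is also standard; see Little, He, and Kayas~\cite{lhk}.
Our part is to observe that these ideas settle \theMC{} directly.

The ideas in Section~\ref{sec:opts} are classical too.
They are marginal allocation for convex costs~\cite{fox,ik} and the extreme-point property of concave minimization~\cite{mv}.
No proof below relies on a cited result.

\section{Statement of the Scheduling Problem}\label{sec:problem}

Following~\cite{pilla}, we speak of \textbf{resources} (devices), \textbf{tasks} (mini-batches), and \textbf{costs} (energy).
There are $n\ge1$ resources and $T\ge1$ identical tasks.
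Resource $i$ has integer limits $0\le L_i\le U_i$ and pays $C_i(j)\ge0$ for $j$ tasks.
We assume $\sum_iL_i\le T\le\sum_iU_i$, which is exactly the condition for a schedule to exist.

\begin{definition}[Minimal Cost FL Schedule]\label{def:sched}
A schedule is an integer vector $x$ with $L_i\le x_i\le U_i$ for all $i$ and $\sum_ix_i=T$.
It is optimal if it minimizes $\sum_iC_i(x_i)$.
\end{definition}

Complexity bounds count arithmetic operations, comparisons, and table accesses.

\section{Direct Solution of the Knapsack Problem}\label{sec:general}

We first state the knapsack problem and relate it to scheduling.
We then give the algorithm and prove that it is optimal.

\subsection{The Knapsack Problem and Its Order}

An instance has a capacity $T\ge 1$ and finite nonempty classes $N_1,\dots,N_n$.
Item $j\in N_i$ has an integer weight $w_{ij}\ge0$ and a real cost $c_{ij}\ge0$.
A \emph{selection} from the first $r$ classes is a sequence $x=(x_1,\dots,x_r)$ with $x_i\in N_i$.
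We write $w(x)$ and $c(x)$ for its total weight and cost, and $x\cdot j$ for $x$ followed by item $j\in N_{r+1}$.
The selection is an \emph{$(r,t)$-packing} if $w(x)\le t$.

For two selections from the same classes, write $x\succeq x'$ (``at least as good'') if
\[
w(x)>w(x'),\quad\text{or}\quad w(x)=w(x')\text{ and }c(x)\le c(x').
\]
This relation is total and transitive.
Appending an item adds the same amount to both weights and the same amount to both costs, so
\begin{equation}\label{eq:mono}
x\succeq x'\quad\Longrightarrow\quad x\cdot j\succeq x'\cdot j.
\end{equation}

\begin{definition}[\theMC]\label{def:knap}
An $(r,t)$-packing is optimal if it is at least as good as every $(r,t)$-packing.
The problem is to find an optimal $(n,T)$-packing.
\end{definition}

Theorem~1 of~\cite{pilla} uses the following notation.
The value $\cZ_r(\tau)$ is the least cost of a selection from the first $r$ classes with weight exactly $\tau$, or $\infty$ if there is none.
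The value $\cX(T)$ is the first finite term of $\cZ_n(T),\cZ_n(T-1),\dots,\cZ_n(0)$.
Our algorithm uses neither, and we keep them only to match that statement.

\subsubsection{From Schedules to Packings}

Given a scheduling instance, take $N_i=\{L_i,\dots,\min(U_i,T)\}$, $w_{ij}=j$, and $c_{ij}=C_i(j)$.
The schedules are precisely the $(n,T)$-packings of weight $T$.
Since one exists, every optimal packing is an optimal schedule.

\subsection{Dynamic Programming on Packings}

Algorithm~\ref{algo:main} keeps one packing $P_r(t)$ for each pair $(r,t)$.
The \emph{candidates} for this entry are
\begin{equation}\label{eq:cand}
P_{r-1}(t-w_{rj})\cdot j,
\end{equation}
over all $j\in N_r$ such that $w_{rj}\le t$ and $P_{r-1}(t-w_{rj})$ is defined.
An entry without candidates is left undefined, and ties are broken arbitrarily.

\begin{algorithm}[h]
\caption{Direct solution of \theMC.}\label{algo:main}
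\begin{algorithmic}[1]
\Require Classes $N_1,\dots,N_n$, weights, costs, capacity $T$.
\Ensure An optimal packing, if any packing exists.
\State $P_0(t)\gets$ the empty selection, for $t=0,\dots,T$
\For{$r=1,\dots,n$}
  \For{$t=0,\dots,T$}
    \State $P_r(t)\gets$ a best candidate~\eqref{eq:cand} under $\succeq$
  \EndFor
\EndFor
\State \textbf{return} $P_n(T)$
\end{algorithmic}
\end{algorithm}

We store a packing as its weight, its cost, its last item, and a pointer to its prefix.
Forming or comparing a candidate then takes constant time.
The algorithm thus needs $O(T\sum_i|N_i|)$ operations and $O(Tn)$ space.
For scheduling, $|N_i|\le T+1$ gives $O(T^2n)$ operations.
These are the bounds of~\cite{pilla}.

As an example, write items as (weight, cost) and let $T=6$.
Let $N_1$ contain $a=(1,1)$ and $b=(3,4)$, and let $N_2$ contain $d=(2,2)$ and $e=(4,7)$.
The candidates for $P_2(6)$ are $P_1(4)\cdot d=(b,d)$ and $P_1(2)\cdot e=(a,e)$.
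Both weigh $5$, and the first wins with cost $6$ against $8$.
No selection weighs $6$, but this requires no special treatment.

\subsubsection{Proof of optimality}

\begin{theorem}\label{thm:main}
For $0\le r\le n$ and $0\le t\le T$, the entry $P_r(t)$ is an optimal $(r,t)$-packing if any $(r,t)$-packing exists, and is undefined otherwise.
In particular, on every feasible instance, $P_n(T)$ solves \theMC{} optimally and has cost $\cX(T)$.
\end{theorem}

\begin{proof}
We use induction on $r$.
For $r=0$, the empty selection is the only packing.
For $r\ge1$, every candidate is an $(r,t)$-packing.
Conversely, every $(r,t)$-packing has the form $x\cdot j$, where $x$ is an $(r-1,t-w_{rj})$-packing.
By induction, $P_{r-1}(t-w_{rj})$ is defined and at least as good as $x$, so~\eqref{eq:mono} gives
\[
P_r(t)\;\succeq\;P_{r-1}(t-w_{rj})\cdot j\;\succeq\;x\cdot j.
\]
This completes the induction.
Finally, $\cX(T)$ is by definition the least cost at the greatest attainable weight not exceeding $T$, so it is the cost of the optimal packing $P_n(T)$.
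\end{proof}

\subsection{Relation to the Original Formulations}\label{subsec:orig}

The proof is now complete.
For comparison with~\cite{pilla}, we check that it also covers the integer program and the recurrence given there.

\subsubsection{The integer program}

Let $S=\sum_i\sum_{j\in N_i}c_{ij}$.
Definition~2 of~\cite{pilla} expresses the two criteria as the minimization of $c(x)-Sy$, over $(n,T)$-packings $x$ and integers $0\le y\le w(x)$.

Let $x^*=P_n(T)$ and let $(x,y)$ be feasible.
Then
\[
c(x^*)-c(x)\le S\,\bigl(w(x^*)-w(x)\bigr).
\]
Indeed, if the weights are equal, the left side is at most $0$.
Otherwise, the left side is at most $S$ and the right side is at least $S$.
Hence $c(x^*)-Sw(x^*)\le c(x)-Sy$, and $(x^*,w(x^*))$ solves the integer program.

\subsubsection{The exact-weight recurrence}

The original table can be read off from ours.

\begin{corollary}\label{cor:rec}
For $1\le r\le n$ and $0\le t\le T$, with $\min\emptyset=\infty$,
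\[
\cZ_r(t)=\min_{j\in N_r,\;w_{rj}\le t}\bigl(\cZ_{r-1}(t-w_{rj})+c_{rj}\bigr).
\]
Hence $\cX(T)$ is also the optimal cost when $\cZ$ is computed by this recurrence from $\cZ_0(0)=0$ and $\cZ_0(t)=\infty$ for $t>0$.
\end{corollary}

\begin{proof}
Call an $(r,t)$-packing \emph{full} if it weighs $t$.
Full packings beat all others.
By Theorem~\ref{thm:main}, $\cZ_r(t)$ is therefore the cost of $P_r(t)$ if that entry is defined and full, and $\infty$ otherwise.
A candidate~\eqref{eq:cand} is full exactly when its prefix is, and it then costs $\cZ_{r-1}(t-w_{rj})+c_{rj}$.
The algorithm picks a cheapest full candidate whenever there is one.
\end{proof}

We have allowed equal weights within a class.
The base case in the arXiv version of~\cite{pilla} sets $\cZ_1(w_{1j})=c_{1j}$, which needs a minimum when weights in $N_1$ coincide.
Scheduling instances are not affected by this.

\section{Scenarios with Monotone Marginal Costs}\label{sec:opts}

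The remaining theorems of~\cite{pilla} give faster algorithms for structured costs.
We include short proofs so that all of its scenarios are covered.

\subsection{Normalization and Notation}

Replace $T$ by $T-\sum_iL_i$, each $U_i$ by $U_i-L_i$, and each $C_i(j)$ by $C_i(L_i+j)-C_i(L_i)$.
This translates all schedules and changes their costs by the same constant.
We may thus assume $L_i=0$ and $C_i(0)=0$.
We also assume $T\ge1$ and discard resources with $U_i=0$, since these cases leave no choice.
The \emph{marginal costs} are $M_i(j)=C_i(j)-C_i(j-1)$ for $1\le j\le U_i$.

\subsection{Increasing or Constant Marginal Costs (MarIn, MarCo)}

MarIn repeatedly gives one task to a resource that is below its upper limit and has the least next marginal cost.
With a heap, it takes $O(n+T\log n)$ operations for $n\ge2$.
For constant marginal costs, MarCo fills the resources in order of marginal cost until $T$ tasks are placed, in $O(n\log n)$ operations.

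\subsubsection{Proof of optimality}

The argument is that of~\cite{pilla}, phrased as a merge.

\begin{theorem}
MarIn is optimal if every $M_i$ is nondecreasing.
MarCo is optimal if every $M_i$ is constant.
\end{theorem}

\begin{proof}
The cost of any schedule is a sum of $T$ entries, at distinct positions, of the sorted lists $(M_i(1),\dots,M_i(U_i))$.
MarIn performs the first $T$ steps of merging these lists, so it takes $T$ smallest entries.
For constant lists, MarCo is MarIn with a particular way of breaking ties.
\end{proof}

\subsection{Decreasing Marginal Costs, No Upper Limits (MarDecUn)}

Suppose that $U_i\ge T$ for all $i$.
MarDecUn gives every task to a resource $k$ minimizing $C_k(T)$, in $O(n)$ operations.

\subsubsection{Proof of optimality}

\begin{theorem}
MarDecUn is optimal if every $M_i$ is nonincreasing.
\end{theorem}

\begin{proof}
The ratio $C_i(j)/j$ is the average of the first $j$ marginal costs, so it is nonincreasing in $j$.
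Every schedule $x$ therefore satisfies
\[
\sum_iC_i(x_i)\ge\sum_i\frac{x_i}{T}\,C_i(T)\ge C_k(T).\qedhere
\]
\end{proof}

\subsection{Decreasing Marginal Costs, Upper Limits (MarDec)}

MarDec searches the schedules in which at most one resource lies strictly between its limits.
The following variant does so without separating limited from unlimited resources.

For each $k$, let $N_k=\{0,\dots,\min(U_k,T)\}$ and $N_i=\{0,U_i\}$ for $i\ne k$, with $w_{ij}=j$ and $c_{ij}=C_i(j)$.
Run Algorithm~\ref{algo:main} with class $k$ last, computing only $P_n(T)$ in the last row.
Among the $n$ results, return a cheapest one of weight $T$.
Each row takes $O(T)$ operations, so the total is $O(Tn^2)$ with $O(Tn)$ space, as for MarDec.

\subsubsection{Proof of optimality}

\begin{theorem}
If every $M_i$ is nonincreasing, some optimal schedule has at most one index $i$ with $0<x_i<U_i$, and the procedure above returns an optimal schedule.
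\end{theorem}

\begin{proof}
Let $x$ be the lexicographically greatest optimal schedule.
Suppose that two resources $i<k$ are both strictly between their limits.
Moving one task from $k$ to $i$, or from $i$ to $k$, gives two schedules.
Their changes in cost add up to
\[
M_i(x_i+1)-M_i(x_i)+M_k(x_k+1)-M_k(x_k)\le0.
\]
Neither change is negative, so both are zero.
The first move then gives a lexicographically greater optimal schedule, a contradiction.

Thus $x$ is a packing of weight $T$ in one of the $n$ runs.
By Theorem~\ref{thm:main}, that run returns a schedule costing no more than $x$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

\begin{table}[h]
\centering
\caption{What each proof needs besides one induction over the classes.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Route & Auxiliary problem & Transfer to \theMC \\
\midrule
Exact weights & Cost at each weight & Search over weights \\
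Large constant & MCKP & Bound on the constant \\
Theorem~\ref{thm:main} & None & None \\
\bottomrule
\end{tabular}
\end{table}

We have shown that \theMC, and with it the Minimal Cost FL Schedule problem, is solved optimally within the bounds of~\cite{pilla}.
The proof uses only the fact that appending an item preserves the order of packings.
Table~\ref{tab:compare} compares it with the routes known to us.

All three routes contain Bellman's induction, which we have not improved.
In particular, we do not claim a shorter proof of the exact-weight recurrence taken alone.
The simplification is that solving \theMC{} does not require that recurrence, or any other intermediate problem.

The same proof applies to every total and transitive relation that satisfies~\eqref{eq:mono}.
For instance, a scheduler could minimize energy and then break ties by total emissions and by total price, changing only the stored totals and the comparison in Algorithm~\ref{algo:main}.

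\end{document}
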